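# Unwrapping the Quantum Ridgelet Transform: Winning Tickets of Arbitrary Shallow ReLU Networks from Quantum Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

The quantum ridgelet transform (QRT) was introduced to find sparse subnetworks of shallow neural networks. However, its nodes compute modulo a prime, and its use on a list of classical examples has since been dequantized. We ask whether the same transform can find the nodes of an ordinary network, which has no modular arithmetic. We prove that it can, if it is applied to quantum examples and its output is lifted to the integers. As an application, every one-hidden-layer ReLU network of width $N$ with polynomially bounded weights can be learned in polynomial time, under every unknown isotropic log-concave distribution, as a network with at most $N$ nodes and an affine term. The nodes of the target may be nearly parallel and may cancel one another. The method also finds sparse approximations of infinite networks whose weights decay by a power law. From classical examples, the same task is as hard as worst-case lattice problems.

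## 1. Introduction

One aim of quantum machine learning (QML) is to speed up the learning of ordinary neural networks. For networks with one hidden layer, a natural tool is the ridgelet transform, which maps a function to weights on all possible hidden nodes (Candès, 1998). Yamasaki et al. (2023) defined a version over the prime field $\mathbb Z_P$,

$$\mathcal R[f](a,b)=P^{-D/2}\sum_{x\in\mathbb Z_P^D}f(x)\,r\big((a^\top x-b)\bmod P\big).$$

Their **quantum ridgelet transform (QRT)** applies it to a quantum state in time $O(D\operatorname{polylog}P)$. They used QRT to sample a *winning ticket*, that is, a small set of nodes whose output weights can be trained to fit the target.

Two obstacles separate this construction from an advantage for ordinary networks. First, its nodes wrap around modulo $P$, and a typical node oscillates more rapidly as the precision $P$ grows. Second, Isogai et al. (2026) gave a classical polynomial-time version of the sampler for polynomially many classical examples. We therefore ask:

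> If the data come from an ordinary ReLU network, does the output of QRT reveal the nodes of that network?

The answer is yes when the input is a quantum example in the sense of Bshouty and Jackson (1999). We establish it in three steps.

1. (Sec. 2) We **unwrap** the output of QRT by lifting a multiple of $a\in\mathbb Z_P^D$ to $\mathbb Z^D$. At polynomial precision $P$, this samples the Euclidean Fourier spectrum of the quantum example.
2. (Sec. 3) We prove that the nodes whose directions have inverse-polynomial probability in this spectrum suffice to approximate the network. No assumption is made on angles, rank, or signs.
3. (Sec. 4) We obtain a polynomial-time algorithm for a winning ticket **no wider than the target network**, under any isotropic log-concave distribution. Under a standard lattice assumption, no algorithm achieves this from classical examples.

**Contribution to learning shallow networks.** From classical Gaussian examples, ReLU networks can be learned in polynomial time if their output weights are positive (Zheng, 2026; Diakonikolas et al., 2026; see arXiv:2612.46329 for few negative weights). With arbitrary signs the problem is hard (Li et al., 2024). Chen et al. (2021) learn arbitrary one-hidden-layer ReLU networks under the Gaussian distribution, but they query the network at chosen points.

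From quantum examples, Lewis et al. (2025) learn one periodic neuron under sufficiently flat distributions. They prove an advantage over gradient methods and correlational statistical queries, and leave hardness against general algorithms open. Krivcenko et al. (2026) obtain a polynomial saving in examples for one halfspace under the Gaussian distribution. To our knowledge, no polynomial-time algorithm for arbitrary shallow ReLU networks from quantum examples was known, even for Gaussian inputs.

Our starting point is the classical fact that a singularity along a surface slows Fourier decay in the normal direction (Hörmander, 1983, Ch. 8). Liu (2009) used this fact in quantum algorithms for locating the center of a ball. Our work lies in obtaining polynomial bounds when many singular surfaces nearly coincide and the unknown input density has singularities of its own.

## 2. Unwrapped Quantum Ridgelet Transform

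### 2.1 Setting

We write $|\cdot|$ for the Euclidean or Frobenius norm. For a unit vector $a\in\mathbb R^D$ and $b\in\mathbb R$, the **node** $(a,b)$ computes

$$g_{a,b}(x)=\max\{a^\top x-b,0\}-\max\{-b,0\}.$$

The constant is subtracted so that $g_{a,b}(0)=0$. Fix $D\ge2$ and $\epsilon\in(0,1)$. We make the following assumptions.

- The input density $p$ on $\mathbb R^D$ is log-concave with mean zero and identity covariance, and is otherwise unknown. We write $\|F\|$ for the $L^2(p)$ norm.
- The target is
$$f(x)=f(0)+a_0^\top x+\sum_{j\ge1}w_jg_j(x),\qquad g_j=g_{a_j,b_j},$$
where $|f(0)|+|a_0|+\sum_j|w_j|\le V$ and $V\ge1$. The **risk** of $\hat f$ is $\|f-\hat f\|^2$.
- For some $N\ge1$, we have $\sum_{j>N}|w_j|\le\eta$. The threshold $\eta=1/\operatorname{poly}(D,V,1/\epsilon)$ is fixed in (A.3) and does not depend on $N$.
- The label is $y=f(x)+\sigma\gamma$, where $\sigma>0$ and $\gamma$ is an independent standard Gaussian.
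- Let $(n,n')\in\mathbb Z_P^D\times\mathbb Z_P$ be obtained by rounding $\sqrt P\,(x,y)$ to the nearest integer vector and reducing modulo $P$. The learner receives copies of the **quantum example**
$$|\psi_P\rangle=\sum_{n,n'}\sqrt{\Pr[n,n']}\;|n,n'\rangle .$$
It knows $N,V,\sigma$, but has no circuit for preparing this state.

Every network of width $N$ satisfies the third assumption. So does an infinite network with $|w_j|\le\alpha j^{-(1+\beta)}$, which is the decay that Yamasaki et al. assume for their modular network. In that case $N=\lceil(\alpha/(\beta\eta))^{1/\beta}\rceil$ suffices, and this is polynomial for each fixed $\beta>0$.

Below, "polynomial" means bounded by a universal polynomial in $D,N,V,\sigma,1/\sigma,1/\epsilon$.

### 2.2 Unwrapping the Output

Let $r:\mathbb Z_P\to\mathbb R$ have sum zero and unit norm, for example $r=(1,-1,0,\dots,0)/\sqrt2$. Write $\mathcal F$ for the unitary discrete Fourier transform. The Fourier slice theorem of Yamasaki et al. states that

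$$\mathcal F\big[\mathcal R[f](a,\cdot)\big](v)=\mathcal F[f](va\bmod P)\;\overline{\mathcal F[r](v)}.\tag{1}$$

Thus $a$ is a frequency divided by a random nonzero element of $\mathbb Z_P$. This division hides its Euclidean direction, and Algorithm 1 undoes it.

> **Algorithm 1: Unwrapped QRT.**
>
> **Input:** One copy of $|\psi_P\rangle$.
>
> 1. Apply QRT to the input register and discard the label register.
> 2. Measure $a$ in the standard basis. Measure the bias register in the Fourier basis to obtain $v$.
> 3. Return the representative $k\in(-P/2,P/2)^D$ of $va\bmod P$.

By (1), this is equivalent to Fourier sampling. If only the usual outcome $(a,b)$ is available, one can instead list all $P-1$ nonzero multiples of $a$, at an extra cost polynomial in $P$.

Let $\chi_t$ be the square root of the density of $\mathcal N(t,\sigma^2)$, and put $\psi(x,y)=\sqrt{p(x)}\,\chi_{f(x)}(y)$. The **spectrum** $\nu$ is the probability measure with density $\int|\hat\psi(\omega,y)|^2dy$, where the hat denotes the unitary Fourier transform in $x$.

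**Theorem 2.1 (Unwrapped QRT samples the spectrum).** *Let $\tau\in(0,1)$. If $P$ exceeds a suitable polynomial in the parameters and $1/\tau$, then the output $k$ of Algorithm 1 can be coupled with $\omega\sim\nu$ so that $|2\pi k/\sqrt P-\omega|\le\tau$ with probability at least $1-\tau$.*

The proof is in Appendix B.

## 3. Hidden Nodes in the Spectrum

For nonzero vectors, let $d(u,u')$ be the sine of the angle between them. This is a metric on lines through the origin. Define the cone

$$\mathcal C(a,\delta)=\{\omega:|\omega|\ge1,\ d(\omega,a)\le\delta\}.$$

A node of large weight need not appear in the spectrum, because its neighbors may cancel it. The following theorem shows that all the nodes that fail to appear can be discarded together.

**Theorem 3.1 (Nodes in the spectrum suffice).** *For $\delta\in(0,1)$, there is a threshold $\kappa$, inverse polynomial in the parameters and $1/\delta$, with the following property. Let*

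$$B=\{j\le N:\ \nu(\mathcal C(a_j,2\delta))\ge\kappa\}.$$

*Then there are an affine function $\ell$ and coefficients $|c_j|\le|w_j|$ such that*

$$\Big\|f-\ell-\sum_{j\in B}c_jg_j\Big\|\le\frac{\sqrt\epsilon}{5}.$$

The proof, in Appendix C, compares two estimates. Suppose that the missing nodes add up to a function that is far from affine. By isoperimetry, its Hessian has substantial mass after smoothing at any small scale $h$. Much of this mass lies in $N$ slabs of width $2h$, so the $L^2$ norm of the Hessian grows at least like $h^{-1/2}$. On the other hand, a Fourier multiplier that selects the missing directions isolates these nodes, up to an error whose second derivatives stay bounded in $L^2$. The selected directions must therefore carry spectral mass.

The condition on the tail of the weights cannot be replaced by a bound on their sum. Take Gaussian inputs, $\sigma=1$, and $f(x)=\tanh(a^\top x)$, which is a continuous superposition of ReLU nodes of total weight $2$. Under $\nu$, the component of $\omega$ along $a$ has a fixed distribution with all moments finite. The orthogonal component is $\mathcal N(0,I_{D-1}/4)$. Hence $\nu(\mathcal C(a,1/2))$ decays faster than every power of $D$.

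## 4. Application to Winning Tickets of Ordinary Networks

### 4.1 Quantum Algorithm for Finding a Winning Ticket

To **train** on a list of nodes means to minimize the empirical squared loss over the functions $\ell+\sum_ic_ig_{a_i,b_i}$ with $\ell$ affine, $\|\ell\|\le3V$, and $\sum_i|c_i|\le V$. This is a convex problem. The classical examples it needs are obtained by measuring quantum examples.

> **Algorithm 2: Finding a winning ticket.**
>
> **Parameters:** $1/\delta=\lceil CV/\sqrt\epsilon\,\rceil$ for a large constant $C$, and $\kappa$ from Theorem 3.1.
>
> 1. Run Algorithm 1 on $\lceil(2/\kappa)\ln(100N)\rceil$ copies.
> 2. List the nodes $(\pm k/|k|,b)$ for all nonzero outcomes $k$ and all $b\in\delta\mathbb Z\cap[-1/\delta,1/\delta]$.
> 3. Train on this list.
> 4. Draw $M=\lceil400V^2/\epsilon\rceil$ nodes independently, with probabilities proportional to $|c_i|$. Give each the weight $\operatorname{sgn}(c_i)\|c\|_1/M$, and return their sum together with $\ell$.

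**Theorem 4.1 (Winning ticket in polynomial time).** *Suppose that $P$ exceeds a suitable polynomial. Algorithm 2 uses polynomially many copies and runs in polynomial time, up to a factor $\operatorname{polylog}P$. With probability at least $0.95$, it returns a network of risk at most $\epsilon$ with $O(V^2/\epsilon)$ nodes and an affine term.*

The proof is in Appendix D. The size of this ticket depends on neither $D$ nor $N$. Appendix F shows that noise-free quantum examples also suffice when $P$ is a sufficiently large polynomial.

### 4.2 Pruning to the Width of the Target

The ticket above may contain spurious nodes, for instance those created by the boundary of the support of $p$. For a finite target, a classical step removes them. It evaluates a smoothed Hessian of the learned network at random points and reads off a node wherever the Hessian is large.

**Theorem 4.2 (Ticket no wider than the target).** *Suppose also that $w_j=0$ for $j>N$. With polynomial resources as in Theorem 4.1, one can find, with probability at least $0.9$, a network of risk at most $\epsilon$ with at most $N$ nodes and an affine term.*

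The procedure and its proof are in Appendix E.

### 4.3 Advantage over Classical Examples

**Corollary 4.3 (Quantum examples are necessary).** *Assume that no polynomial-time quantum algorithm solves the gap shortest vector problem (GapSVP) within polynomial factors. Then no polynomial-time algorithm, classical or quantum, achieves the guarantee of Theorem 4.1 from classical examples. This holds already for Gaussian inputs, $N=O(D)$, $V=O(D^{3/2})$, $\sigma=1/D$, and $\epsilon=1/100$.*

The hardness is due to Li et al. (2024). Appendix F checks that it holds within our parameter range. The corollary also shows that the quantum examples cannot in general be prepared efficiently from a classical data set.

## 5. Conclusion

We have shown that QRT, although defined over a finite field, reveals the nodes of ordinary ReLU networks once its output is lifted to the integers. This gives a polynomial-time learner for arbitrary shallow ReLU networks under isotropic log-concave inputs, with a ticket no wider than the target. The degree of our polynomial is large, and we have not optimized it. The method relies on the kinks of the target, so it leaves open smooth activations and agnostic learning under these distributions.

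## Appendices

Appendix A proves two lemmas, and Appendices B–F prove the results in the order stated. We write $\|\cdot\|_2$ for the Lebesgue $L^2$ norm, and $C,c$ for positive absolute constants. The letter $A$ denotes a polynomial bound in the parameters and $1/\delta$. It may change between occurrences, but never depends on the auxiliary scales $Q,\lambda,s,h$.

### A. Lemmas on Log-Concave Inputs and Cancellation of Nodes

We use the following facts (Lovász and Vempala, 2007, Sec. 5).

- The one-dimensional marginals of $p$ have density at most $1$ and fourth moment at most $C$. The two-dimensional marginals have density at most $C$.
- For some $L_0=O(D\log D)$, we have $p\le e^{L_0}$ everywhere and $p(x)\ge e^{-L_0}$ for $|x|\le1/9$.

We also use isoperimetry (Kannan et al., 1995; Bobkov, 1999). If a log-concave probability measure $q$ is supported in a ball of radius $R$, then every $C^1$ function $F$ satisfies

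$$\inf_{t\in\mathbb R}\int|F-t|\,dq\le CR\int|\nabla F|\,dq.\tag{A.1}$$

The definition of a node gives $|g_{a,b}(x)|\le|a^\top x|$. Hence $\|g_{a,b}\|\le1$ and $\|g_{a,b}\|_{L^4(p)}\le C$. It also gives

$$\|g_{a,b}-g_{a',b'}\|\le|a-a'|+2|b-b'|,\qquad g_{-a,-b}=g_{a,b}-a^\top x.\tag{A.2}$$

**Lemma A.1 (Regular region).** *For $\zeta\in(0,1/2)$, there are $1\le\Gamma\le\operatorname{poly}(D/\zeta)$ and a convex set $K\subseteq\{|x|\le\Gamma\}$ with $p(K)\ge1-\zeta$ such that:*

*(a) For all $z$ within distance $1/\Gamma$ of $K$ and all $x$,*
$$\big|\sqrt{p(x)/p(z)}-1\big|\le\Gamma|x-z|\,e^{\Gamma|x-z|}.$$

*(b) For every $C^2$ function $F$,*
$$\inf_{\ell\text{ affine}}\int_K|F-\ell|\,p\le\Gamma\int_K|\nabla^2F|\,p.$$

*(c) If $x\sim p$, $0<t\le1/\Gamma$, and $|u|\le t/9$, then $(1-t)x+u$ has density at most $2p$.*

*Proof.* Take $p$ upper semicontinuous, and set

$$R=\sqrt{4D/\zeta},\qquad L=\max\{L_0,\ln(4(2R)^D/\zeta)\},\qquad t_0=\frac{\zeta}{2D+4L}.$$

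The convex set $K_0=\{|x|\le R,\ p(x)\ge e^{-L}\}$ contains the ball of radius $1/9$ and has probability at least $1-\zeta/2$. Let $K=(1-t_0)K_0$.

For $t\le t_0$ and $|u|\le t/9$, log-concavity gives

$$p((1-t)x+u)\ge p(x)^{1-t}p(u/t)^t\ge e^{-2tL}p(x).$$

Since $(1-t)^De^{-2tL}\ge1-\zeta/2$, we obtain $p(K)\ge1-\zeta$. We also obtain (c) whenever $\Gamma\ge1/t_0$.

Put $r_0=t_0/18$. If $z$ is within $r_0$ of $K$, the ball of radius $r_0$ about $z$ lies in $K_0$, where $|\log p|\le L$. Concavity along lines through $z$ gives

$$\log p(x)-\log p(z)\le 2L|x-z|/r_0$$

for all $x$, and the same bound on the absolute value when $|x-z|\le r_0$. This proves (a) for $\Gamma\ge L/r_0$, because for $|x-z|>r_0$ the right side of (a) exceeds $1$.

For (b), apply (A.1) to $p$ conditioned on $K$. Apply it first to each $\partial_iF$, with minimizing constant $t_i$, and then to $F-\sum_it_ix_i$. This gives (b) with constant $CR^2\sqrt D$. ∎

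From now on, fix

$$\zeta=c\,\epsilon^2/V^4,\qquad \eta=\zeta/(6\Gamma),\tag{A.3}$$

with $c$ small and $K,\Gamma$ given by Lemma A.1.

Let $\rho$ be the density of the sum of two independent uniform points of the centered cube of side $D^{-1/2}$. It is supported in the unit ball. Each one-dimensional marginal $\rho_a$ is at most $D$. The total variations of $\partial_i\rho$ and $\partial_i\partial_j\rho$ are at most $2\sqrt D$ and $4D$, respectively.

Put $\rho^{h}(x)=h^{-D}\rho(x/h)$, and define the **smoothed Hessian** $H_hF=\nabla^2(F*\rho^h)$. For a node,

$$H_hg_{a,b}(x)=h^{-1}\rho_a\big((a^\top x-b)/h\big)\,aa^\top.\tag{A.4}$$

This vanishes outside the **slab** $\{|a^\top x-b|\le h\}$, has norm at most $D/h$, and satisfies $\int|H_hg_{a,b}|\,p\le1$. Let $S_h$ be the union of the slabs of the first $N$ nodes, so that $p(S_h)\le2Nh$.

Call $F$ **curved** if $\|F-\ell\|>\sqrt\epsilon/10$ for every affine $\ell$.

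**Lemma A.2 (Curvature survives at every scale).** *Let $F=\sum_jc_jg_j$ be curved, where $|c_j|\le|w_j|$. For every $0<h\le\eta/V$, the set*

$$E=\{x\in K\cap S_h:\ |H_hF(x)|\ge\eta/(2Nh)\}$$

*satisfies $p(E)\ge\eta h/(DV)$.*

*Proof.* Suppose that $\int_K|F-\ell|\,p\le\zeta$ for some affine $\ell$, and let $X=\|F-\ell\|$. The fourth-moment bounds give $\|F-\ell\|_{L^4(p)}\le\Theta:=C(V+X)$. Hölder's inequality on $K$ and on its complement gives

$$X^2\le\zeta^{2/3}\Theta^{4/3}+\zeta^{1/2}\Theta^2\le2\zeta^{1/2}\Theta^2.$$

For small $c$ in (A.3), this forces $X\le\sqrt\epsilon/10$, a contradiction. Thus $\int_K|F-\ell|\,p>\zeta$ for every affine $\ell$.

Since $|F*\rho^h-F|\le Vh\le\zeta/2$, Lemma A.1(b) now gives $\int_K|H_hF|\,p\ge3\eta$. Outside $S_h$, only nodes with $j>N$ contribute, and their total contribution is at most $\eta$. The set $(K\cap S_h)\setminus E$ contributes at most $2Nh\cdot\eta/(2Nh)=\eta$. Hence $\int_E|H_hF|\,p\ge\eta$, and the claim follows from $|H_hF|\le DV/h$. ∎

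### B. Proof on Sampling from the Spectrum

*Proof of Theorem 2.1.* Put $\Delta=P^{-1/2}$. Call a quantity *small* if, for every $\tau'>0$, it is at most $\tau'$ once $P$ exceeds a polynomial in the parameters and $1/\tau'$.

**Continuity under shifts.** We have $\langle\chi_t,\chi_{t'}\rangle=e^{-(t-t')^2/(8\sigma^2)}$, and $f$ is $V$-Lipschitz. Apply Lemma A.1(a) with any $\zeta'$ and its associated $\Gamma'$. For $|u|\le1/(e\Gamma')$,

$$\langle\psi,\psi(\cdot+u,\cdot+u')\rangle\ge(1-\zeta')(1-e\Gamma'|u|)\,e^{-(V|u|+|u'|)^2/(8\sigma^2)}.$$

Therefore $\vartheta=\max_{i\le D+1}\sup_{|t|\le\Delta}\|\psi(\cdot+te_i)-\psi\|_2$ is small.

For $i\le D$, the square of this norm is $\int|e^{\mathrm it\omega_i}-1|^2d\nu$. Averaging over $|t|\le\Delta$ gives $\nu(|\Delta\omega_i|\ge1)\le C\vartheta^2$. Thus $\Delta\omega\in(-\pi,\pi)^D$ except with small probability.

**Rounding.** Averaging $\psi$ over the grid intervals in one coordinate changes it by at most $\vartheta$ in $L^2$. Averaging over grid cells therefore changes it by at most $(D+1)\vartheta$.

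For a nonnegative function, the difference between its root mean square and its mean is at most its standard deviation. Hence $\psi$ is within $2(D+1)\vartheta$ of the step function formed from its cellwise root mean squares.

By Chebyshev's inequality, the probability outside the centered box of side $\sqrt P$ is small. It follows that $\psi$ is at small distance from the normalized step function on this box whose values are proportional to the amplitudes of $\psi_P$.

**Fourier sampling.** The law of $\Delta\omega\bmod2\pi$ is the outcome distribution of a measurement on $\psi$. Replacing $\psi$ by the step function therefore changes it by a small total variation distance.

Write the outcome as $2\pi(k+t)/P$, where $k$ is an integer vector in $(-P/2,P/2)^D$ and $t\in[-1/2,1/2)^D$. For the step function, $(k,t)$ has density

$$P^{-D}\sum_{n'}\Big|\sum_n\psi_P(n,n')\,e^{-2\pi\mathrm i\,n^\top(k+t)/P}\Big|^2,$$

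where $n$ runs over centered representatives. So $t$ is uniform, and given $t$, the vector $k$ is a discrete Fourier sample of $e^{-2\pi\mathrm i\,n^\top t/P}\psi_P$. Since $\mathbb E|n|^2\le CDP$, this state is within $CD/\sqrt P$ of $\psi_P$.

By (1) and $\mathcal F[r](0)=0$, Algorithm 1 returns exactly a discrete Fourier sample of $\psi_P$. Combining these couplings gives $|\omega-2\pi k/\sqrt P|\le\pi\sqrt{D/P}$, except with small probability. ∎

### C. Proof on Hidden Nodes in the Spectrum

*Proof of Theorem 3.1.* Let $Q$ be a sufficiently large polynomial in the parameters and $1/\delta$, and set

$$\lambda=Q^{-5},\qquad s=\lambda^2,\qquad h=\lambda s,\qquad \kappa=Q^{-47}/N.$$

Let $J=\{1,\dots,N\}\setminus B$. Define

$$m(\xi)=\max\Big\{0,\ 1-\delta^{-1}\min_{j\in J}d(\xi,a_j)\Big\},\qquad f_m=\sum_{j\ge1}w_jm(a_j)g_j,$$

with $m=0$ if $J$ is empty.

It suffices to show that $f_m$ is not curved. Indeed, $m(a_j)=1$ for $j\in J$. So $f-f_m$ consists of an affine term, the nodes of $B$ with weights $w_j(1-m(a_j))$, and a tail of norm at most $\eta\le\sqrt\epsilon/10$.

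Suppose, for a contradiction, that $f_m$ is curved. Let $E$ be its set from Lemma A.2, and let $Z$ be the set of points within distance $2s\sqrt D$ of $E$. For large $Q$, Lemma A.1(a) applies at every point of $Z$.

Let $\varphi(u)=(2\pi)^{-D/4}e^{-|u|^2/4}$, so that $\varphi^2$ is the standard Gaussian density. For each center $z$, define

$$\Psi_z(u,y)=\varphi(u)\,\psi(z+su,y),$$

$$F_z(u)=\frac{f(z+su)-f(z)}s,\qquad G_z(u)=\frac{f_m(z+su)-f_m(z)}s.$$

Let $T$ be the Fourier multiplier in $u$ with symbol $m(\xi)\mathbf 1[|\xi|\ge Q]$. It is a contraction on $L^2$.

**Step 1: Separating the network from the density.** Fix $z\in Z$. The unit vector $e_z(y)=\sigma^{-1}(y-f(z))\chi_{f(z)}(y)$ satisfies

$$\langle e_z,\chi_{f(z)+t}\rangle=\frac{t}{2\sigma}e^{-t^2/(8\sigma^2)}.$$

Taking the inner product in $y$ gives

$$\langle e_z,\Psi_z(u,\cdot)\rangle=\frac{s\sqrt{p(z)}}{2\sigma}\,\varphi(u)F_z(u)\cdot\sqrt{\frac{p(z+su)}{p(z)}}\;e^{-s^2F_z(u)^2/(8\sigma^2)}.$$

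We have $|F_z(u)|\le V|u|$. By Lemma A.1(a), the product of the last two factors differs from $1$ by at most $s|u|(\Gamma e^{\Gamma s|u|}+V/\sigma)$. As $\Gamma s\le D^{-1/2}$, replacing this product by $1$ changes its product with $\varphi F_z$ by at most $As$ in $L^2$. Since $T$ acts only on $u$, we obtain

$$\|T(\varphi F_z)\|_2\le\frac{2\sigma\,\|T\Psi_z\|_2}{s\sqrt{p(z)}}+As.\tag{C.1}$$

**Step 2: Selecting directions.** We claim that

$$\big\|\nabla^2\big(T(\varphi F_z)-\varphi G_z\big)\big\|_2\le AQ^2.\tag{C.2}$$

Put $\phi_j(u)=(g_j(z+su)-g_j(z))/s$. This is a $1$-Lipschitz function of $a_j^\top u$ that vanishes at $0$. The function in (C.2) equals

$$T(\varphi\,a_0^\top u)+\sum_jw_j\,(T-m(a_j))(\varphi\phi_j).$$

The first term contributes at most $\|\nabla^2(\varphi\,a_0^\top u)\|_2\le A$.

For the $j$th term, let $\xi_\perp$ and $\nabla_\perp$ denote the components orthogonal to $a_j$. Since $m$ is $\delta^{-1}$-Lipschitz for $d$, and $d(\xi,a_j)=|\xi_\perp|/|\xi|$,

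$$|\xi|^2\,\big|m(\xi)\mathbf 1[|\xi|\ge Q]-m(a_j)\big|\le Q^2+\delta^{-1}|\xi||\xi_\perp|.$$

Now $\nabla_\perp(\varphi\phi_j)=\phi_j\nabla_\perp\varphi$. By Plancherel's theorem,

$$\|\nabla^2(T-m(a_j))(\varphi\phi_j)\|_2\le Q^2\|\varphi\phi_j\|_2+\delta^{-1}\|\nabla(\phi_j\nabla_\perp\varphi)\|_2\le AQ^2.$$

The last bound involves only one derivative of $\phi_j$. Summing with $\sum_j|w_j|\le V$ proves (C.2).

**Step 3: Bounding the smoothed Hessian.** Write

$$H_\lambda(\varphi G_z)=\nabla\rho^\lambda*(\varphi\nabla G_z)+\rho^\lambda*\nabla(G_z\nabla\varphi),$$

where products of vectors are outer products. The second term has $L^2$ norm at most $A$, because $G_z$ is $V$-Lipschitz and $G_z(0)=0$. The first term differs from $\varphi H_\lambda G_z$ by

$$\int\nabla\rho^\lambda(t)\,\big(\varphi(u-t)-\varphi(u)\big)\nabla G_z(u-t)\,dt.$$

This has $L^2$ norm at most $\|\nabla\rho^\lambda\|_1\cdot\lambda\|\nabla\varphi\|_2\cdot V\le A$.

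For any function $U$, we have both $\|H_\lambda U\|_2\le4D^2\lambda^{-2}\|U\|_2$ and $\|H_\lambda U\|_2\le\|\nabla^2U\|_2$. Apply the first bound to $T(\varphi F_z)$ and the second to the difference in (C.2). With (C.1) and $s=\lambda^2$, this gives

$$\|\varphi H_\lambda G_z\|_2\le A\left(\frac{\|T\Psi_z\|_2}{\lambda^2s\sqrt{p(z)}}+Q^2\right).\tag{C.3}$$

**Step 4: Averaging over centers.** By scaling, $H_\lambda G_z(u)=s\,H_hf_m(z+su)$. For a standard Gaussian $u$, the definition of $E$ therefore gives

$$\|\varphi H_\lambda G_z\|_2^2\ge\Big(\frac{\eta}{2N\lambda}\Big)^2\Pr[z+su\in E].$$

With probability at least $3/4$, we have $|u|\le2\sqrt D$. For such $u$ and $x\in E$, the point $x-su$ lies in $Z$, and Lemma A.1(a) gives $p(x-su)\ge p(x)/2$. Thus

$$\int_Z\Pr[z+su\in E]\,p(z)\,dz\ge\frac{p(E)}4\ge\frac{\eta\lambda s}{4DV}.$$

Also $Z\subseteq S_{3s\sqrt D}$, so $p(Z)\le As$.

Put $\mathcal I=\int_{\mathbb R^D}\|T\Psi_z\|_2^2\,dz$. Squaring (C.3) and integrating against $p$ over $Z$ yields

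$$Q^5s\le A\big(\lambda^{-4}s^{-2}\,\mathcal I+Q^4s\big).$$

None of the bounds $A$ depends on $Q$ or on $J$. We may therefore take $Q\ge2A$, which gives

$$\mathcal I\ge Q^4\lambda^4s^3=Q^{-46}.$$

**Step 5: Returning to the spectrum.** The Fourier transform of $\Psi_z(u,y)$ in both $z$ and $u$ is $\hat\varphi(\xi-s\omega)\hat\psi(\omega,y)$. By Plancherel's theorem,

$$\mathcal I=\mathbb E\big[m(\xi)^2\,\mathbf 1[|\xi|\ge Q]\big],\qquad \xi=s\omega+\xi',$$

where $\omega\sim\nu$ and $\xi'\sim\mathcal N(0,I_D/4)$ are independent.

Markov's inequality for the hundredth moment gives $\Pr[|\xi'|>\delta Q/2]\le AQ^{-100}$. Suppose that $|\xi'|\le\delta Q/2$, $|\xi|\ge Q$, and $m(\xi)>0$. Then $|\omega|\ge1$ and $d(\omega,\xi)\le\delta/2$, so $\omega\in\mathcal C(a_j,2\delta)$ for some $j\in J$. By the definition of $J$,

$$Q^{-46}\le\mathcal I\le N\kappa+AQ^{-100}=Q^{-47}+AQ^{-100}.$$

This is false for large $Q$, so $f_m$ is not curved. ∎

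### D. Proof on Finding a Winning Ticket

**Lemma D.1 (Training).** *Given a list of polynomially many nodes, suppose that some function $\ell+\sum_ic_ig_{a_i,b_i}$ with $\|c\|_1\le V$ is within $\sqrt\epsilon/4$ of $f$. Then training takes polynomial time and gives risk at most $\epsilon/4$ with probability at least $0.99$.*

*Proof.* The triangle inequality gives $\|\ell\|\le3V$, so this function is feasible. By isotropy, $\|\ell\|$ is the Euclidean norm of the coefficients of $\ell$.

The risk of $\hat f$ equals $\mathbb E(y-\hat f(x))^2-\sigma^2$. The expectation is a quadratic form in a coefficient vector of $\ell^1$ norm at most $A$. Its matrix consists of the second moments of $y$, $1$, the coordinates of $x$, and the listed nodes. All these variables have fourth moment at most $A$.

By Chebyshev's inequality and a union bound over the entries, polynomially many examples estimate the form uniformly to within $\epsilon/16$. Rounding and reduction modulo $P$ are absorbed in the error and failure probability when $P$ exceeds a polynomial. Solving the convex problem to accuracy $\epsilon/16$ then gives risk at most $4\cdot\epsilon/16$. ∎

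*Proof of Theorem 4.1.* Apply Theorem 2.1 with $\tau=\min\{\delta,\kappa/2\}$. For each $j\in B$, an outcome satisfies $k\ne0$ and $d(k,a_j)\le3\delta$ with probability at least $\kappa/2$. With probability at least $0.99$, Step 1 produces such an outcome for every $j\in B$.

Clipping $b_j$ to $[-1/\delta,1/\delta]$ changes $g_j$ only where $|a_j^\top x|>1/\delta$. By the fourth-moment bound, this change has norm at most $C\delta$. Hence, by (A.2), each $g_j$ with $j\in B$ is within $C\delta$ of a listed node.

Theorem 3.1 now gives an approximation on the list with error at most $\sqrt\epsilon/5+CV\delta\le\sqrt\epsilon/4$, so Lemma D.1 applies.

Step 4 is Maurey's sampling argument (see Barron, 1993). The sampled network is an unbiased estimate of the trained one, with expected squared distance at most $V^2/M\le\epsilon/400$. With probability at least $0.99$, the distance is at most $\sqrt\epsilon/2$. The final risk is then at most $\epsilon$. ∎

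### E. Proof on Pruning to the Width of the Target

Reading nodes from changes of the gradient is familiar from learning with queries (Chen et al., 2021). Here we apply this idea to the learned network, which is accurate only in $L^2(p)$.

*Proof of Theorem 4.2.* Define the distance between nodes as $\min_\pm|(a,b)\mp(a',b')|$. By (A.2), nodes at distance $t$ differ by a linear function plus a function of norm at most $3t$.

Set $\delta=\sqrt\epsilon/(20(N+2)V)$, and let $h$ be a sufficiently small inverse polynomial. The procedure is as follows.

1. Use Theorem 4.1 to obtain $f_1$ with risk at most $h^8$.
2. Draw $\lceil4NDV\ln(100N)/(\eta h)\rceil$ points $x=(1-9h)x'$ with $x'\sim p$. At each, compute an estimate $\widehat H$ of $H_hf_1(x)$.
3. Whenever $|\widehat H|\ge\eta/(4Nh)$, record the node $(a,a^\top x)$, where $a$ is the longest column of $\widehat H$, normalized.
4. Keep a maximal set of recorded nodes with pairwise distances greater than $2\delta$, and train on it.

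Each entry of $H_hf_1(x)$ is an average of finite differences of size at most $A/h$. Sampling therefore gives $|\widehat H-H_hf_1(x)|\le1/2$, with failure probability at most $h^2$, in polynomial time. For large $P$, the rounding of $x'$ fits within this error and changes the recorded bias by at most $h$.

**Good points.** Let $q$ be the density of $x$. Lemma A.1(c) shows that every translate of $q$ by at most $h$ is bounded by $2p$. Lemma A.1(a) shows that $q\ge p/2$ on $K$. Call $x$ *good* if:

- (i) $|x|\le h^{-2/3}$;
- (ii) any two target nodes whose slabs contain $x$ satisfy $d(a_i,a_j)\le h^{3/4}$;
- (iii) $|\widehat H-H_hf(x)|\le1$.

Condition (i) fails with probability at most $Dh^{4/3}$. By the bound on two-dimensional marginals, two slabs intersect in probability at most $Ch^2/d(a_i,a_j)$. So (ii) fails with probability at most $Ah^{5/4}$. Finally,

$$\int|H_h(f-f_1)|\,q\le Ah^{-2}\|f-f_1\|\le Ah^2,$$

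so (iii) fails with probability at most $Ah^2$. All the sampled points are therefore good with probability at least $1-Ah^{1/4}\ge0.99$.

**At most $N$ nodes are kept.** If a node is recorded at a good point $x$, then $H_hf(x)\ne0$, so $x$ lies in a slab. Let $j$ be any target node whose slab contains $x$.

By (A.4), (ii), and (iii), each column of $\widehat H$ has a component orthogonal to $a_j$ of norm at most $DVh^{-1/4}+1$. The longest column has norm at least $\eta/(4Nh\sqrt D)$. Hence $d(a,a_j)\le Ah^{3/4}$. By (i), the recorded node is within $Ah^{1/12}\le\delta$ of node $j$.

Two kept nodes cannot both be within $\delta$ of the same target node. So at most $N$ nodes are kept.

**The kept nodes suffice.** Call a target node $j$ *visible* if

$$q\big(\{x\text{ in slab }j:\ |H_hf(x)|\ge\eta/(2Nh)\}\big)\ge\frac{\eta h}{4NDV}.$$

With probability at least $0.99$, the sample meets this set for every visible $j$. Every visible node is then within $\delta$ of a recorded node.

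Join two target nodes if their distance is at most $\delta$. Let $F$ be the sum of $w_jg_j$ over the connected components that contain no visible node. We claim that $F$ is not curved.

Otherwise, Lemma A.2 gives a set $E$ with $q(E)\ge\eta h/(2DV)$. Removing the points that violate (i) or (ii) leaves probability at least $\eta h/(4DV)$. At each remaining point $x$, all nodes whose slabs contain $x$ are within $Ch^{1/12}\le\delta$ of one another, so they lie in one component. This component belongs to $F$, because $H_hF(x)\ne0$. Thus $H_hf(x)=H_hF(x)$. By the pigeonhole principle, some node of $F$ is visible, a contradiction.

Every node outside $F$ is joined to a visible node by at most $N-1$ edges, so it is within $(N+2)\delta$ of a kept node. The kept nodes and an affine term therefore approximate $f$ to within

$$\sqrt\epsilon/10+3(N+2)\delta V=\sqrt\epsilon/4,$$

with total weight at most $V$. Lemma D.1 completes the proof. The total failure probability is at most $0.08$. ∎

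### F. Proof on the Separation, and Noise-Free Examples

*Proof of Corollary 4.3.* Li et al. (2024, Sec. 4) prove the following. Let $\phi:\mathbb R\to[-1,1]$ be $1$-Lipschitz and $1$-periodic, and consider the functions $\phi(2\sqrt D\,a^\top x)$ with $|a|=1$, Gaussian inputs, and inverse-polynomial Gaussian label noise. A polynomial-time learner that beats the best constant predictor by an inverse polynomial yields a polynomial-time quantum algorithm for GapSVP within polynomial factors. Their reduction runs the learner as a black box on classical examples, so it also applies to quantum learners given such examples.

Take $\phi$ to be the distance to the nearest integer. The variance of the target then tends to $1/48$. Setting the target to zero for $|a^\top x|>\sqrt D$ gives a ReLU network with $8D+1$ nodes and $V=O(D^{3/2})$. This changes each example with probability at most $2e^{-D/2}$. A learner that achieves risk $1/100$ on these networks would therefore beat the constant predictor on the periodic functions. ∎

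**Noise-free examples.** Suppose that the label register instead holds the rounded value of $f$ at the grid point. Prepare a new register whose amplitudes are the square roots of the probabilities of the rounded noise with $\sigma=1$. Add the label to it, and project the old label register onto the uniform superposition. The projection succeeds with probability $1/P$.

The resulting state is the noisy quantum example of a function that differs from $f$ by $O(V\sqrt{D/P})$ on the centered box. Rounding cannot decrease the overlap of square-root densities, so this state has overlap $1-O(DV^2/P)$ with $|\psi_P\rangle$. The number of copies our algorithms use does not depend on $P$. Theorems 4.1 and 4.2 therefore also hold for noise-free examples when $P$ is a sufficiently large polynomial.
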